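\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathtools,amsfonts,cite}

\newcommand{\D}{\mathbb{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\allowdisplaybreaks

\title{\LARGE \bf On the Input Spectrum Needed for Stable Identification of Analytic Control-affine Systems with Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how smooth an input can be if one short input-output record is to stably identify an analytic control-affine system whose $n$-dimensional state is not measured. The drift, the control effectiveness, and the output map are unknown functions, subject only to a bound on a complex neighborhood of the initial state. The input is a random Fourier series with amplitudes proportional to $\exp(-\ell^{1/s})$. If $s>n$, almost every such input has the following property for all minimal systems at once. Any $n$-dimensional model in the same class that matches the record to within a small $\delta$ agrees with the system near the initial state, after an analytic change of coordinates, to within $C\delta^\alpha$. The model also predicts the response to every admissible input, over the same horizon, to within $C\delta^\alpha$. Without minimality, the prediction error satisfies a weaker bound that is uniform over the class. If $1\le s<n$, the H\"older estimate fails for every input of that smoothness. The case $s=n$ is left open.
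\end{abstract}

\section{Introduction}
Dynamic mode decomposition (DMD) with control builds a model from recorded trajectories in order to predict the response to inputs that were never applied. Control Liouville operators and control occupation kernels were introduced for this purpose in \cite{RK}. In \cite{ARK}, they lead to an algorithm, SCLDMD, whose finite-rank operators converge in norm on Bargmann-Fock spaces. However, that result assumes that the whole state is measured without error and that the kernels generated by the data have dense span. It leaves open whether a single experiment can supply such data, how measurement error affects the model, and what can be recovered from outputs alone.

For linear systems, these questions are well understood. One persistently exciting input serves all controllable systems of a given order \cite{Willems}, and a realization can be stably recovered from one noisy input-output record \cite{OO}. For an analytic nonlinear system, it was shown in \cite{Sus79} that a generic smooth input distinguishes any two states that some input distinguishes. In \cite{SW}, smooth inputs are shown to exist that do so for all analytic systems simultaneously. Combined with the uniqueness of minimal realizations \cite{Sus77,Fliess}, this means that one exact record determines a minimal analytic system up to coordinates. These theorems are qualitative and give no bound when the record is inexact.

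More recently, a zero-one law for recovering the coefficients of a finite dictionary from one random input was proved in \cite{BHOT}. Finite-sample rates for discrete-time systems with measured states and finitely many known analytic features are given in \cite{MGDL}. H\"older stability is deduced from uniqueness for finite-dimensional analytic inverse problems in \cite{Carstea}, and Lipschitz stability from a single random input is obtained in \cite{Single} on compact subsets of a manifold of models with injective linearization.

When the unknowns are arbitrary analytic functions, a different obstacle appears. A function of $n$ variables has to be bounded by its values on a curve, and a H\"older bound of this kind is impossible on a pluripolar set. Smooth curves that are not pluripolar exist \cite{DF}, whereas curves in $\mathbb{C}^n$ of Gevrey order less than $n$ are pluripolar \cite{CLP,Eroshkin}. In identification from outputs, the curve can be neither chosen nor observed.

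The main contribution of this paper is a stable version of the universal input theorem, together with the smoothness threshold at which it fails. The results concern a bounded class of analytic systems with $n$ states, a short horizon, and a random Fourier series of Gevrey order $s$. For $s>n$, almost every input determines every minimal system with H\"older stability, locally and up to coordinates, among the models in the class (Theorem~\ref{thm:main}). The requirement on $s$ does not depend on the number of inputs or outputs, or on the lengths of the Lie brackets needed for accessibility. Without rank conditions, a uniform but weaker prediction bound holds (Theorem~\ref{thm:uniform}). For $1\le s<n$, H\"older stability fails (Theorem~\ref{thm:lower}). As a by-product, if $s>n$ and the state of an accessible system with Bargmann-Fock dynamics is measured with error $\delta$, regularized SCLDMD on one trajectory has error $\delta^{1-o(1)}$ on every compact set (Corollary~\ref{cor:dmd}).

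The proof has two parts. The first is a quantitative form of the dimension count on input jets behind \cite{Sus79}. It separates the drift from the input channels, as Norris' lemma does for rough signals \cite{Norris,HP}, but it applies to smooth inputs and loses so little that it can be iterated. The second passes from the trajectory to an open set by repeatedly taking approximate square roots. It uses the Ohsawa-Takegoshi theorem in the manner of Demailly's approximation of plurisubharmonic functions \cite{OT,Demailly}.

\section{Preliminaries}
The symbol $|\cdot|$ denotes the maximum norm of a vector, the induced norm of a matrix, the length of a word, or the Lebesgue measure of a set. The open polydisc of radius $r$ about $z\in\mathbb{C}^n$ is $\D_r(z)$, and $\D_r:=\D_r(0)$. The set of holomorphic functions on $\D_r$ that are bounded by $1$ is $\cO_r$.

A system $\Sigma=(f,g,c)$ with $n$ states, $m\ge1$ inputs, and $p$ outputs is given by
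\begin{equation}\label{eq:system}
 \dot x=f(x)+g(x)v=\sum_{a=0}^m v_af_a(x),\quad y=c(x),
\end{equation}
with $x(0)=0$, where $v_0\equiv1$, $f_0=f$, and $f_1,\dots,f_m$ are the columns of $g$.

\begin{definition}
For an integer $B\ge1$, the class $\cS_B$ consists of the systems for which $f_0,\dots,f_m$ and $c$ are holomorphic on $\D_4$, real at real points, and bounded by $B$. An input is \emph{admissible} if it is measurable with values in $[-1,1]^m$.
\end{definition}

Every system that is real analytic near its initial state belongs to some $\cS_B$ after a translation and a dilation of the state. Systems with fewer states are included by adding constant ones. Up to the time $T_B:=1/(2(m+1)B)$, admissible trajectories satisfy $|x(t)|\le1/2$.

The control Liouville operator \cite{RK} is $A_{f,g}h=(L_0h,\dots,L_mh)$, where $L_ah:=\nabla h\,f_a$. For a word $w=a_1\cdots a_j$, possibly empty, let $L_w:=L_{a_1}\cdots L_{a_j}$. The following definition attaches a size to the usual rank conditions \cite{HK}.

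\begin{definition}
A system is \emph{$\nu$-accessible} if there is a matrix $Z=(Z_1,\dots,Z_n)$ of iterated Lie brackets of $f_0,\dots,f_m$, of lengths between $1$ and $\nu$, with $|Z(0)^{-1}|\le\nu$. It is \emph{$\nu$-minimal} if, in addition, there is a vector $\phi$ of $n$ functions of the form $L_wc_i$, $|w|\le\nu$, with $|\nabla\phi(0)^{-1}|\le\nu$. It is \emph{accessible}, or \emph{minimal}, if the respective condition holds for some integer $\nu\ge1$.
\end{definition}

The Chen-Fliess expansion \cite{Fliess} is used in the following form. Let $\dot x=\zeta\sum_{a=0}^m b_a(t)f_a(x)$ on $[0,\tau]$, with measurable $|b_a|\le1$ and an arbitrary initial state. On any disc about $\zeta=0$ for which the solutions remain in $\D_4$, the function $\zeta\mapsto c(x(\tau))$ is holomorphic. Its $j$th Taylor coefficient is
\begin{equation}\label{eq:CF}
 \sum_{|w|=j}I_w\,L_wc(x(0)),\qquad |I_w|\le\tau^j/j!,
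\end{equation}
where the iterated integrals $I_w$ depend only on $b$ and $\tau$.

The Ohsawa-Takegoshi theorem \cite{OT} is used for extension from a point, as in \cite[Section 3]{Demailly}. It gives a constant $C_1$, depending only on $n$, with the following property. If $\varphi$ is plurisubharmonic on $\D_4$, $\varphi(z_0)>-\infty$, and $b\in\mathbb{C}$, then there is a holomorphic $\tilde h$ on $\D_4$ with $\tilde h(z_0)=b$ and $\int_{\D_4}|\tilde h|^2e^{-\varphi}\le C_1|b|^2e^{-\varphi(z_0)}$. This provides a substitute for the square root of a holomorphic function.

\begin{lemma}\label{lem:root}
Let $h$ be holomorphic on $\D_4$, with $\int_{\D_4}|h|\le1$ and $h(z_0)\ne0$. There is a holomorphic $\tilde h$ on $\D_4$ with $\int_{\D_4}|\tilde h|\le1$, $C_1|\tilde h(z_0)|^2=|h(z_0)|$, and
\begin{equation}\label{eq:root}
 |\tilde h(z)|^2\le r^{-2n}\sup_{\D_r(z)}|h|\quad\text{if }\D_r(z)\subset\D_4.
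\end{equation}
\end{lemma}
\begin{proof}
Take $\varphi=\log|h|$ and $|b|^2=|h(z_0)|/C_1$, so that $\int|\tilde h|^2/|h|\le1$. The Cauchy-Schwarz inequality gives $\int|\tilde h|\le1$. The sub-mean value inequality for $|\tilde h|^2$ on $\D_r(z)$ gives \eqref{eq:root}.
\end{proof}

\section{Problem Statement}
Fix $0<T\le T_B$. The experiment applies, on $[0,T]$, the input with components
\begin{equation}\label{eq:input}
 u_a(t)=\sigma\sum_{\ell=1}^\infty e^{-\ell^{1/s}}\left(\xi_{a\ell}\cos\ell t+\xi'_{a\ell}\sin\ell t\right),
\end{equation}
$a=1,\dots,m$. Here $s\ge1$, the coefficients $\xi_{a\ell},\xi'_{a\ell}$ are independent and uniform on $[-1,1]$, and $\sigma>0$ is any number with $2\sigma\sum_\ell e^{-\ell^{1/s}}\le1$. As before, $u_0\equiv1$. Every realization is admissible. Maximizing $\ell^j\exp(-\ell^{1/s}/2)$ over $\ell$ shows that every realization also satisfies the Gevrey bound
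\begin{equation}\label{eq:gevrey}
 \sup_t|u^{(j)}(t)|\le C_0^{j+1}j^{sj},\qquad j\ge0,
\end{equation}
with a deterministic $C_0\ge1$ and the convention $0^0=1$.

Let $\Sigma\in\cS_B$ be the true system and let $\Sigma'\in\cS_B$ be a model. Objects that belong to the model are marked with a prime, and $y_v,y'_v$ are the responses to an input $v$. The model is said to \emph{fit to within $\delta$}, where $0<\delta<1$, if $|y_u(t)-y_u'(t)|\le\delta$ on $[0,T]$. For instance, if the output is measured with error at most $\delta/2$, then every model that reproduces the measurement to within $\delta/2$ fits to within $\delta$, and the true system is one such model. The \emph{prediction error} is
\[
 \Delta(\Sigma,\Sigma'):=\sup_{v\text{ admissible}}\ \sup_{0\le t\le T}|y_v(t)-y'_v(t)|.
\]
The objective is to bound the prediction error, and the error in the hidden dynamics, in terms of $\delta$.

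In what follows, $k$ is a large integer and $C$ is a constant that may change from line to line. Constants and thresholds may depend on $n,m,p,s,\sigma,C_0,B,T$ and, from Proposition~\ref{prop:sep} on, on the realization $u$. They depend on the systems only where this is stated. When $s>n$, let
\[
 \eta:=(1-n/s)/12,\qquad\kappa:=\eta/3.
\]

\section{Separation of the Drift and the Input Channels}
Let $\Omega_B$ be the set of tuples $\omega$ that consist of two systems $\Sigma,\Sigma'\in\cS_B$ and functions $h_a,h_a'\in\cO_2$, $a=0,\dots,m$. It is given the supremum distance on $\D_1$. For $z=(x,x')$ in the cube $\mathcal{X}:=[-1/2,1/2]^{2n}$, let $\psi_a(\omega,z):=h_a(x)-h_a'(x')$. Along the pair of trajectories $z(t)$ driven by $u$, write
\[
 \psi_a(t):=\psi_a(\omega,z(t)),\qquad \Psi(t):=\sum_{a=0}^m u_a(t)\psi_a(t).
\]
This section shows that the sum $\Psi$ controls each $\psi_a$ at most times.

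For $j<d$, the chain rule gives $\Psi^{(j)}(t)=\Psi_j(\omega,z(t),J(t))$, where $J(t):=(u(t),\dots,u^{(d-1)}(t))\in\R^{md}$ is the jet of the input. As a function of a jet $U=(U_0,\dots,U_{d-1})$,
\begin{equation}\label{eq:triangular}
 \Psi_j(\omega,z,U)=\sum_{a=1}^m\psi_a(\omega,z)U_{j,a}+R_j,
\end{equation}
where $R_j$ depends only on $\omega,z,U_0,\dots,U_{j-1}$. By \eqref{eq:gevrey}, $J(t)$ lies in the box $\cB_d:=\{U:|U_j|\le C_0^{j+1}j^{sj},\ j<d\}$. For $d\ge2$, its volume satisfies $1\le|\cB_d|\le\exp(Cd^2\log d)$.

\begin{lemma}\label{lem:jets}
Let $s\ge1$ and $j<d$. On $\Omega_B\times\mathcal{X}\times\cB_d$, the function $\Psi_j$ is bounded by $(Cd^s)^d$ and is Lipschitz in $(\omega,z)$ with the same constant. In particular, for every admissible $u$ that satisfies \eqref{eq:gevrey},
\begin{equation}\label{eq:Psigevrey}
 \sup_{[0,T_B]}|\Psi^{(j)}|\le C^{j+1}j^{sj},\qquad j\ge0.
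\end{equation}
\end{lemma}
\begin{proof}
Compute $\Psi_j$ with the input $\sum_{i<d}U_i\tau^i/i!$, in complex time $\tau$, starting from $z$. Since $i!\ge(i/e)^i$, this input is bounded by $2C_0$ on the disc $|\tau|\le d^{1-s}/C$ if $C$ is large. For a larger $C$, both solutions remain in $\D_1$ on that disc. The corresponding function $\Psi(\tau)$ is then holomorphic and uniformly bounded there. By Gronwall's inequality along rays, it is uniformly Lipschitz in $(\omega,z)$. Cauchy's estimate multiplies these bounds by at most $j!(Cd^{s-1})^j$. Taking $d=j+1$ gives \eqref{eq:Psigevrey}.
\end{proof}

\begin{lemma}\label{lem:markov}
For all large $k$ and all $\omega\in\Omega_B$, there is a subset of $[0,T_B]$ of measure at most $1/k$ outside of which
\[
 |\Psi^{(j)}(t)|\le k^{(2s+6)j}\max\{|\Psi(t)|,e^{-k}\},\quad 0\le j\le k.
\]
\end{lemma}
\begin{proof}
Divide $[0,T_B]$ into $N=\lceil k^{2s+1}\rceil$ equal intervals. On each, let $P$ be the Taylor polynomial of $\Psi$ of degree $2k-1$ at the left endpoint. By \eqref{eq:Psigevrey}, for $j\le k$,
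\[
 |\Psi^{(j)}-P^{(j)}|\le C^{2k+1}(2k)^{2sk}N^{-k}\le e^{-k}.
\]
If $q\ne0$ is a polynomial of degree less than $2k$ with zeros $z_i$, then $\dot q/q=\sum_i(t-z_i)^{-1}$. Hence $|\dot q|\le(2k/r)|q|$ outside a set of measure at most $4kr$. Apply this to $P,\dots,P^{(k-1)}$ on every interval, with $r=1/(4k^3N)$. Outside a set of measure at most $1/k$, it follows that $|P^{(j)}|\le(8k^4N)^j|P|$ for $j\le k$. The two estimates prove the lemma.
\end{proof}

The next lemma is the only place where the distribution of the input is used.

\begin{lemma}\label{lem:avoid}
Let $s>n$ and $d=2\lceil k^{3\eta}\rceil$. For all large $k$ and every Borel set $S\subset\R^{md}$ with $|S|\le e^{-k}$, the probability that
\begin{equation}\label{eq:bad}
 |\{t\in[0,2\pi]:J(t)\in S\}|\ge4\pi k^{-2\eta}
\end{equation}
is at most $\exp(-k^{n+1+\eta}/3)$.
\end{lemma}
\begin{proof}
Let $\theta=k^{-2\eta}$, $Q=\lceil k^{n+3\eta}\rceil$, and $\Lambda=Qd/2$. Fix $t$ and set $t_q=t+2\pi q/Q$ for $q=1,\dots,Q$. Consider the linear map on $\R^{Qd}$ that sends the coefficients of
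\[
 P(\tau)=\sum_{\ell=1}^\Lambda(b_\ell\cos\ell\tau+b_\ell'\sin\ell\tau)=\sum_{1\le|\ell|\le\Lambda}\gamma_\ell e^{\mathrm{i}\ell\tau}
\]
to the values $P^{(j)}(t_q)$, $j<d$, $q\le Q$. It is a composition of three maps.

The first, $(b,b')\mapsto\gamma$, has determinant of modulus $2^{-\Lambda}$. The second sends $\gamma$ to the sums $\sum_{\ell\equiv r}\gamma_\ell e^{\mathrm{i}\ell t}(\mathrm{i}\ell)^j$, $j<d$, over the residue classes $r$ modulo $Q$. Since $d$ is even, each class contains exactly $d$ frequencies. Up to factors of modulus one, its determinant is a product of Vandermonde determinants with distinct integer nodes, so it has modulus at least $1$. The third consists of $d$ discrete Fourier transforms of size $Q$ and has determinant of modulus $Q^{\Lambda}$. The composition therefore has determinant of modulus at least $(Q/2)^\Lambda\ge1$.

Conditionally on the coefficients with $\ell>\Lambda$, and hence also unconditionally, the vector $(J(t_q))_{q\le Q}$ thus has a density bounded by $\exp(CQd\Lambda^{1/s})$. It takes values in $\cB_d^Q$. Call $t$ \emph{crowded} if $J(t_q)\in S$ for at least $\theta Q$ indices $q$. A union bound over the sets of indices shows that $t$ is crowded with probability at most
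\[
 2^Q\exp\left(CQ(d\Lambda^{1/s}+d^2\log d)-\theta Qk\right).
\]
Since $3\eta+(n+6\eta)/s\le1-3\eta$ and $6\eta<1-3\eta$, the sum $d\Lambda^{1/s}+d^2\log d$ is $O(k^{1-3\eta})$, whereas $\theta k=k^{1-2\eta}$. For large $k$, the probability is therefore at most $\exp(-k^{n+1+\eta}/2)$.

If \eqref{eq:bad} holds, the fraction of indices with $J(t_q)\in S$ has mean at least $2\theta$ over $t\in[0,2\pi]$. At least a fraction $\theta$ of all $t$ is then crowded. By Fubini's theorem and Markov's inequality, this has probability at most $\theta^{-1}\exp(-k^{n+1+\eta}/2)$.
\end{proof}

The exponent in Lemma~\ref{lem:avoid} exceeds the metric entropy of $\Omega_B$. Although a pair of systems has $2n$ states, it is described by functions of only $n$ variables. For this reason, hiding the state does not change the threshold.

\begin{proposition}\label{prop:sep}
Let $s>n$. Almost surely, for every $B$ there is a $k_*$ such that, for all $k\ge k_*$ and all $\omega\in\Omega_B$,
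\begin{equation}\label{eq:sep}
 \max_{0\le a\le m}|\psi_a(t)|\le\exp(k^{1-\eta})\max\{|\Psi(t)|,e^{-k}\}
\end{equation}
for all $t\in[0,T_B]$ outside a set of measure at most $k^{-\eta}$.
\end{proposition}
\begin{proof}
There are countably many $B$, so fix one. Let $d$ be as in Lemma~\ref{lem:avoid} and let $\lambda=k^{1-2\eta}$. A bounded holomorphic function on $\D_2$ is determined on $\D_1$, to within $e^{-3k}/2$, by its Taylor coefficients of degree at most $Ck$, each rounded to accuracy $e^{-Ck}$. Hence $\Omega_B$ contains an $e^{-3k}$-net $\mathcal{N}_k$ with at most $\exp(Ck^{n+1})$ elements. Let $\mathcal{X}_k$ be an $e^{-3k}$-net of $\mathcal{X}$ with at most $Ce^{6nk}$ elements.

For $\omega\in\mathcal{N}_k$, let $S_\omega$ be the set of $U\in\cB_d$ for which there are $z\in\mathcal{X}_k$ and $a\ge1$ such that $\psi_a(\omega,z)\neq0$ and
\begin{equation}\label{eq:S}
 |\Psi_j(\omega,z,U)|\le e^{-\lambda}|\psi_a(\omega,z)|\quad\text{for all }j<d.
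\end{equation}
Fix $z$, $a$, and the jets of the other input channels. By \eqref{eq:triangular}, once $U_{0,a},\dots,U_{j-1,a}$ are given, the $j$th condition in \eqref{eq:S} confines $U_{j,a}$ to an interval of length at most $2e^{-\lambda}$. Therefore, for large $k$,
\[
 |S_\omega|\le Ce^{6nk}\,|\cB_d|\,(2e^{-\lambda})^d\le e^{-k},
\]
because $\lambda d\ge k^{1+\eta}$ and $d^2\log d=o(k)$. The sets $S_\omega$ are deterministic. By Lemma~\ref{lem:avoid}, a union bound, and the Borel-Cantelli lemma, almost surely, for all large $k$ and all $\omega\in\mathcal{N}_k$, the set of $t\in[0,2\pi]$ with $J(t)\in S_\omega$ has measure at most $4\pi k^{-2\eta}$.

Now let $\omega\in\Omega_B$ be arbitrary and let $\omega^*$ be a nearest element of $\mathcal{N}_k$. Discard the times with $J(t)\in S_{\omega^*}$ and the exceptional times of Lemma~\ref{lem:markov}. Their total measure is at most $k^{-\eta}$. For a remaining $t$, let $z^*\in\mathcal{X}_k$ be nearest to $z(t)$. The definition of $S_{\omega^*}$ gives, for $a\ge1$,
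\[
 |\psi_a(\omega^*,z^*)|\le e^\lambda\max_{j<d}|\Psi_j(\omega^*,z^*,J(t))|.
\]
Since $(Cd^s)^d\le e^k$, Lemma~\ref{lem:jets} shows that replacing $(\omega^*,z^*)$ by $(\omega,z(t))$ changes each $\Psi_j$ by at most $e^{-k}$. The same holds for $\psi_a$. Lemma~\ref{lem:markov} then yields
\[
 |\psi_a(t)|\le3e^\lambda k^{(2s+6)d}\max\{|\Psi(t)|,e^{-k}\}.
\]
Finally, $\psi_0=\Psi-\sum_{a\ge1}u_a\psi_a$ and $\lambda+d\log k=o(k^{1-\eta})$, which proves \eqref{eq:sep}.
\end{proof}

For $s>n$, a realization of \eqref{eq:input} that satisfies the conclusion of Proposition~\ref{prop:sep} is called \emph{separating}. Almost every realization is separating, and all remaining arguments are deterministic. The next result iterates \eqref{eq:sep}. Averaging over signs avoids a union of exponentially many exceptional sets.

\begin{proposition}\label{prop:words}
Let $u$ be separating. For all large $k$, all $\Sigma,\Sigma'\in\cS_B$, and all $h,h'\in\cO_3$, the functions $\chi_w(t):=L_wh(x(t))-L_w'h'(x'(t))$ satisfy
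\[
 \max_{|w|\le k^\kappa}|\chi_w(t)|\le\exp(k^{1-\kappa})\max\{|\chi_\emptyset(t)|,e^{-k}\}
\]
for all $t\in[0,T_B]$ outside a set of measure at most $k^{-\kappa}$.
\end{proposition}
\begin{proof}
Let $N=\lfloor k^\kappa\rfloor$, $R=((m+1)nBN)^N$, and $\mu_j(t)=\max_{|w|=j}|\chi_w(t)|$. Cauchy's estimate on polydiscs whose radii decrease in steps of $1/N$ gives $|L_wh|\le(nBN)^{|w|}$ on $\D_2$ for $|w|\le N$.

Fix $j<N$. For signs $\epsilon_w=\pm1$, let $h_\epsilon=R^{-1}\sum_{|w|=j}\epsilon_wL_wh$, and define $h'_\epsilon$ in the same way. These functions and their first Lie derivatives belong to $\cO_2$. The function $\chi=h_\epsilon(x)-h'_\epsilon(x')$ satisfies $|\chi|\le\mu_j$ and
\[
 \dot\chi=\sum_{a=0}^mu_a\left(L_ah_\epsilon(x)-L'_ah'_\epsilon(x')\right).
\]
Both $\chi$ and $\dot\chi$ are of the form $\Psi$. Apply Lemma~\ref{lem:markov} to $\chi$ and Proposition~\ref{prop:sep} to $\dot\chi$. Since $\log R=o(k^{1-\eta})$, outside a set of measure at most $2k^{-\eta}$, which depends on the signs,
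\begin{equation}\label{eq:signs}
 \max_a\Big|\sum_{|w|=j}\epsilon_w\chi_{aw}\Big|\le\exp(2k^{1-\eta})\max\{\mu_j,e^{-k}\}.
\end{equation}
By averaging, every $t$ outside a set of measure at most $4k^{-\eta}$ satisfies \eqref{eq:signs} for more than half of the sign vectors. On the other hand, the left side of \eqref{eq:signs} is at least $\mu_{j+1}(t)$ for at least half of them. To see this, choose a word $aw$ that attains $\mu_{j+1}(t)$ and pair the sign vectors that differ only in $\epsilon_w$. Hence $\mu_{j+1}(t)$ is bounded by the right side of \eqref{eq:signs}.

After $N$ steps, the accumulated factor is at most $\exp(2k^{1-2\kappa})$ and the discarded measure is at most $4k^{-2\kappa}$.
\end{proof}

Suppose that $\Sigma'$ fits to within a small $\delta$, and let $k=\lfloor\log(1/\delta)\rfloor$. Proposition~\ref{prop:words}, applied to the components of $c/B$ and $c'/B$, gives
\begin{equation}\label{eq:good}
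 \max_{|w|\le k^\kappa}|L_wc(x(t))-L_w'c'(x'(t))|\le\delta^{1/2}
\end{equation}
for all $t\in[0,T]$ outside a set of measure at most $pk^{-\kappa}$. The times at which \eqref{eq:good} holds are called \emph{good}. One good time is enough for a prediction bound that needs no rank condition.

\begin{theorem}\label{thm:uniform}
Let $s>n$ and let $u$ be separating. For every $B$ and $0<T\le T_B$, there is a $C$ such that, for all $\Sigma,\Sigma'\in\cS_B$, if $\Sigma'$ fits to within $\delta$, then
\[
 \Delta(\Sigma,\Sigma')\le C\exp\left(-\tfrac12(\log(1/\delta))^\kappa\right).
\]
\end{theorem}
\begin{proof}
Since $\Delta\le2B$, it suffices to consider small $\delta$. Let $t_*$ be a good time, let $v$ be admissible, and let $t\le T$. Let $b$ be the concatenation of $-(1,u(t_*-\cdot))$ on $[0,t_*]$ and $(1,v)$ on $[0,t]$. Drive the two systems by $\zeta b$, starting from $x(t_*)$ and $x'(t_*)$, and let $F(\zeta)$ be the difference of their final outputs. For $\zeta=1$, the first part of $b$ returns both systems to the origin, so $F(1)=y_v(t)-y'_v(t)$.

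For $|\zeta|\le2$, both solutions remain in $\D_3$. The $j$th Taylor coefficient of $F$ is therefore at most $2B\,2^{-j}$. Since $2(m+1)T\le1$, \eqref{eq:CF} and \eqref{eq:good} also bound it by $\delta^{1/2}/j!$ when $j\le k^\kappa$. Thus $|F(1)|\le e\delta^{1/2}+4B\,2^{-k^\kappa}$, and the claim follows from $\log2>1/2$.
\end{proof}

The following section uses accessibility to turn Proposition~\ref{prop:words} into a H\"older estimate on a fixed open set.

\section{Propagation from the Trajectory to the State Space}
Proposition~\ref{prop:words} controls a function of size $e^{-k}$ only on polydiscs whose radius tends to zero as $k$ grows. Lemma~\ref{lem:root} replaces $k$ by about $k/2$, where the radius is larger. The relative losses in these steps are summable.

\begin{proposition}\label{prop:holder}
Let $u$ be separating, and fix $B$, $\nu$, and $0<\varepsilon\le1$. For every sufficiently small $T_1>0$, there are $C,\alpha>0$ with the following property. If $\Sigma\in\cS_B$ is $\nu$-accessible, $E\subset[0,T_1]$ has measure at least $T_1/2$, and $h\in\cO_{4\varepsilon}$, then
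\[
 \sup_{\D_\varepsilon}|h|\le C\sup_{t\in E}|h(x(t))|^\alpha.
\]
\end{proposition}
\begin{proof}
The dilation $x\mapsto x/\varepsilon$ turns $\Sigma$ into a $\nu$-accessible system in $\cS_{\lceil B/\varepsilon\rceil}$, so assume that $\varepsilon=1$.

\emph{Small polydiscs.} Let $\Phi_x(\zeta)$ be the time-one flow of $\sum_i\zeta_iZ_i$ from $x$. The derivative of $\Phi_x$ at $\zeta=0$ is $Z(x)$. By the inverse function theorem, there are uniform constants $\varrho_0\le1$ and $C$ such that, for $|x|\le\varrho_0$ and $\varrho\le\varrho_0$,
\[
 \D_{\varrho/C}(x)\subset\Phi_x(\D_\varrho)\subset\D_1.
\]
Take $T_1\le T_B$ so small that $|x(t)|\le\varrho_0$ on $[0,T_1]$.

For $h\in\cO_3$, the homogeneous term of degree $j$ of $h\circ\Phi_x$ is $(\sum_i\zeta_iZ_i)^jh(x)/j!$. It is at most $(|\zeta|/\varrho_0)^j$ by Cauchy's estimate. Each $Z_i$ acts as a signed sum of at most $2^\nu$ operators $L_w$ with $|w|\le\nu$. For $j\le k^\kappa/\nu$ and $|\zeta|\le1$, the same term is therefore at most
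\[
 \frac{(n2^\nu)^j}{j!}\max_{|w|\le k^\kappa}|L_wh(x)|.
\]
For $|\zeta|\le\varrho_0\exp(-\nu k^{1-\kappa})$, the other terms sum to at most $2e^{-k}$. Apply Proposition~\ref{prop:words} with $h'=0$. It follows that there is a constant $b$ such that, with $r_k:=\exp(-bk^{1-\kappa})$, for all large $k$ and all $h\in\cO_3$,
\begin{equation}\label{eq:local}
 \sup_{\D_{r_k}(x(t))}|h|\le r_k^{-1}\max\{|h(x(t))|,e^{-k}\}
\end{equation}
for all $t\in[0,T_1]$ outside a set of measure at most $k^{-\kappa}$.

\emph{Repeated roots.} Let $h_0=h/|\D_4|$ and $E_0=E$, and fix $z_0\in\D_1$ with $h_0(z_0)\ne0$. Let $h_{j+1}$ be the function obtained from $h_j$ by Lemma~\ref{lem:root}. Every $h_j$ has $\int_{\D_4}|h_j|\le1$, so it belongs to $\cO_3$ by the sub-mean value inequality. Moreover,
\begin{equation}\label{eq:power}
 C_1|h_0(z_0)|=(C_1|h_j(z_0)|)^{2^j}.
\end{equation}
Let $K$ be a large integer, to be fixed independently of $h$, $E$, $z_0$, and $\Sigma$. Suppose that $|h_j(x(t))|\le e^{-k_j}$ on $E_j$, with an integer $k_j\ge K$. Let $E_{j+1}$ be the part of $E_j$ on which \eqref{eq:local} holds for $h_j$ and $k_j$. By \eqref{eq:root}, $|h_{j+1}(x(t))|\le e^{-k_{j+1}}$ on $E_{j+1}$, where
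\[
 k_{j+1}:=\left\lfloor\tfrac12\left(k_j-(2n+1)bk_j^{1-\kappa}\right)\right\rfloor.
\]
If $K$ is large, then
\[
 k_j/3\le\tfrac12k_j(1-Ck_j^{-\kappa})\le k_{j+1}\le k_j/2.
\]
Start with an integer $k_0\ge K$ such that $|h(x(t))|\le e^{-k_0}$ on $E$, and let $N$ be the first index with $k_N<3K$. Then $k_N\ge K$ and $\sum_{j\le N}k_j^{-\kappa}\le CK^{-\kappa}$. For large $K$, this has two consequences. First, $E_{N+1}$ is nonempty. Second, $k_N\ge2^{-N-1}k_0$, so that $2^N\ge k_0/(6K)$.

\emph{The last step.} Choose $t\in E_{N+1}$. By \eqref{eq:local}, $|h_N|\le e^{-k_N/2}$ on the polydisc of radius $r_{k_N}$ about $x(t)$. Also, $|h_N|\le1$ on $\D_2(x(t))$ and $|z_0-x(t)|\le3/2$. The three circles theorem on a complex line through $x(t)$ and $z_0$ gives
\[
 \log|h_N(z_0)|\le-\frac{k_N}{2}\,\frac{\log(4/3)}{\log(2/r_{k_N})}\le-\frac{K^\kappa}{C}.
\]
Fix $K$ so large that this implies $C_1|h_N(z_0)|\le1/e$. Then \eqref{eq:power} gives $C_1|h_0(z_0)|\le\exp(-k_0/(6K))$. Taking $k_0$ as large as possible proves the proposition with $\alpha=1/(6K)$. If no $k_0\ge K$ is available, the claim follows from $|h|\le1$ by increasing $C$.
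\end{proof}

\section{Recovery of the Hidden Dynamics}
The main result can now be proved. No rank condition is imposed on the model, and the model is not assumed to be close to the true system.

\begin{theorem}\label{thm:main}
Let $s>n$ and let $u$ be separating, as almost every realization of \eqref{eq:input} is. For all $B$, $\nu$, and $0<T\le T_B$, there are $C,\alpha,\varepsilon,\delta_0>0$ with the following property. Let $\Sigma\in\cS_B$ be $\nu$-minimal, and let $\Sigma'\in\cS_B$ fit to within $\delta\le\delta_0$. Then there is a holomorphic map $\Theta:\D_\varepsilon\to\D_1$, real at real points and bi-Lipschitz with constant $C$, such that
\begin{gather}
 \sup_{\D_\varepsilon}|\nabla\Theta\,f_a-f_a'\circ\Theta|\le C\delta^\alpha,\quad a=0,\dots,m,\label{eq:conj1}\\
 \sup_{\D_\varepsilon}|c-c'\circ\Theta|\le C\delta^\alpha,\qquad|\Theta(0)|\le C\delta^\alpha.\label{eq:conj2}
\end{gather}
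Furthermore,
\begin{equation}\label{eq:predict}
 \Delta(\Sigma,\Sigma')\le C\delta^\alpha.
\end{equation}
\end{theorem}
\begin{proof}
Let $k=\lfloor\log(1/\delta)\rfloor$, and take $\delta_0$ so small that $k^\kappa\ge2\nu$. Let $Z$ and $\phi$ be as in the definition of $\nu$-minimality. Form $Z'$ and $\phi'$ from $\Sigma'$ with the same brackets and words.

\emph{The change of coordinates.} The entries of $W:=\nabla\phi\,Z$ are fixed linear combinations of the functions $L_wc_i$ with $|w|\le2\nu$. The entries of $W':=\nabla\phi'\,Z'$ are the corresponding combinations for the model. There is a good time $t_*\le2pk^{-\kappa}$, and all of these functions are uniformly Lipschitz along the trajectories. Hence \eqref{eq:good} gives
\[
 |W(0)-W'(0)|+|\phi(0)-\phi'(0)|\le C(\delta^{1/2}+k^{-\kappa}).
\]
Since $|W(0)^{-1}|\le\nu^2$, the matrix $W'(0)$ has a uniformly bounded inverse for small $\delta_0$. So does $\nabla\phi'(0)$, whose inverse is $Z'(0)W'(0)^{-1}$.

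The second derivatives of $\phi$ and $\phi'$ are uniformly bounded on $\D_1$. The inverse function theorem thus provides uniform radii $\varrho_1\le1$ and $\varrho_2$ such that $\phi$ and $\phi'$ are uniformly bi-Lipschitz on $\D_{\varrho_1}$ and $\phi'(\D_{\varrho_1})\supset\D_{\varrho_2}(\phi'(0))$. For small $\varepsilon\le\varrho_1/4$ and small $\delta_0$, the last polydisc contains $\phi(\D_{4\varepsilon})$. Define
\[
 \Theta:=(\phi'|_{\D_{\varrho_1}})^{-1}\circ\phi:\D_{4\varepsilon}\to\D_{\varrho_1}.
\]
This map is holomorphic and uniformly bi-Lipschitz. It is real at real points because $\phi$ and $\phi'$ commute with conjugation.

\emph{The defects.} Fix $T_1\le T$ so small that Proposition~\ref{prop:holder} applies and that $x(t),x'(t)\in\D_\varepsilon$ on $[0,T_1]$. For small $\delta_0$, the set $E$ of good times in $[0,T_1]$ has measure at least $T_1/2$. For $t\in E$,
\begin{equation}\label{eq:states}
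 |x'(t)-\Theta(x(t))|\le C|\phi'(x'(t))-\phi(x(t))|\le C\delta^{1/2}.
\end{equation}
The functions $c-c'\circ\Theta$ and $L_a\phi-(L_a'\phi')\circ\Theta$ are holomorphic and uniformly bounded on $\D_{4\varepsilon}$. By \eqref{eq:good} and \eqref{eq:states}, they are at most $C\delta^{1/2}$ at $x(t)$ for $t\in E$. Proposition~\ref{prop:holder}, applied to their normalized components, bounds them by $C\delta^\alpha$ on $\D_\varepsilon$ for some $0<\alpha\le1/2$. Since $\phi=\phi'\circ\Theta$,
\[
 L_a\phi-(L_a'\phi')\circ\Theta=(\nabla\phi'\circ\Theta)\left(\nabla\Theta\,f_a-f_a'\circ\Theta\right).
\]
The first factor has a uniformly bounded inverse. This proves \eqref{eq:conj1} and the first part of \eqref{eq:conj2}.

By \eqref{eq:conj1}, the curve $\Theta(x(t))$ solves the state equation of $\Sigma'$ on $[0,T_1]$ up to an error $C\delta^\alpha$. Gronwall's inequality, applied backward from a time in $E$, and \eqref{eq:states} give $|\Theta(0)|\le C\delta^\alpha$.

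\emph{Prediction.} Let $v$ be admissible and $t\le T$. Drive both systems from the origin by $\zeta(1,v)$, and let $F(\zeta)$ be the difference of their outputs at time $t$. The function $F$ is holomorphic and bounded by $2B$ for $|\zeta|\le2$. For $|\zeta|\le\varepsilon$, both solutions remain in $\D_\varepsilon$, so \eqref{eq:conj1}, \eqref{eq:conj2}, and Gronwall's inequality give $|F(\zeta)|\le C\delta^\alpha$. The three circles theorem bounds $F(1)=y_v(t)-y_v'(t)$ by $C\delta^{\alpha\log2/\log(2/\varepsilon)}$. Decreasing $\alpha$ gives \eqref{eq:predict}.
\end{proof}

\begin{remark}
By the chain rule, \eqref{eq:conj1} implies that
\[
 \sup_{h\in\cO_2}\ \sup_{\D_\varepsilon}|A_{f,g}(h\circ\Theta)-(A_{f',g'}h)\circ\Theta|\le C\delta^\alpha.
\]
In this operator norm, one output record determines the control Liouville operator up to a change of coordinates.
\end{remark}

The next theorem shows that the threshold $n$ cannot be lowered. It applies to every realization of \eqref{eq:input} with $1\le s<n$ and, when $n\ge2$, to every admissible finite sum of sinusoids. The obstruction is the one that makes Gevrey curves pluripolar in \cite{CLP,Eroshkin}. A direct proof is given for completeness.

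\begin{theorem}\label{thm:lower}
Let $1\le s<n$, and let $u$ be any admissible input that satisfies \eqref{eq:gevrey}. Let $\Sigma\in\cS_B$ be accessible, with $\sup_{\D_4}|c|<B$. There is a $C$, depending on $\Sigma$, such that for every large $k$, some $\Sigma'\in\cS_B$ fits to within $\exp(-k^{n/s}/C)$ and has $\Delta(\Sigma,\Sigma')\ge C^{-k}$. In particular, no estimate of the form \eqref{eq:predict} holds at $\Sigma$.
\end{theorem}
\begin{proof}
Let $M=\binom{n+k}{n}-1\ge k^n/n!$. There is a nonzero real polynomial $P$ of degree at most $k$ that vanishes at $x(iT/M)$ for $i=1,\dots,M$. Normalize it by $\sup_{\D_4}|P|=B-\sup_{\D_4}|c|$. Let $\Sigma'$ be obtained from $\Sigma$ by adding $P$ to the first output.

For $j\le M$, every $t\in[0,T]$ lies within $jT/M$ of $j$ zeros of $P(x(\cdot))$. The interpolation remainder formula and \eqref{eq:Psigevrey} give
\[
 |P(x(t))|\le\frac{(jT/M)^j}{j!}C^{j+1}j^{sj}\le(C_2j^s/M)^j
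\]
for a constant $C_2\ge1$. The choice $j=\lfloor(M/(eC_2))^{1/s}\rfloor$ proves the claimed fit.

By accessibility, the set of states that are reachable in time at most $T$ has nonempty interior \cite{Krener}, so it contains a cube. Bernstein's growth inequality in each variable shows that $\sup_{\D_4}|P|$ is at most $C^k$ times the maximum of $|P|$ on that cube. Hence $\Delta(\Sigma,\Sigma')\ge C^{-k}$.
\end{proof}

\section{The SCLDMD Algorithm on One Trajectory}
When the state is measured, a stable model can be computed by linear algebra. Let $H$ be the Hilbert space of row vectors $h=(h_0,\dots,h_m)$ whose entries belong to the Bargmann-Fock space with kernel $\exp(x^\top z/\rho)$, $\rho>0$. Let $\tilde x$ be a continuous record with $|\tilde x(t)-x(t)|\le\delta$ on $[0,T]$. Divide $[0,T]$ into $M$ equal intervals $\mathcal{I}_i$. Their control occupation kernels $\beta_i\in H$ are defined by
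\[
 \langle h,\beta_i\rangle_H=\int_{\mathcal{I}_i}\sum_{a=0}^mu_a(t)h_a(\tilde x(t))\,\mathrm{d}t.
\]
Let $\beta$ be the matrix with rows $\beta_i$, let $G_\beta$ be their Gram matrix, and let $D\in\R^{n\times M}$ contain the increments of $\tilde x$ over the intervals. The SCLDMD estimate of $Y:=(f\ \ g)$ in \cite{ARK} is $DG_\beta^+\beta$. Its Tikhonov regularization is
\[
 \hat Y:=D(G_\beta+M\delta^2I)^{-1}\beta.
\]

\begin{corollary}\label{cor:dmd}
Let $s>n$ and let $u$ be separating. Let $\Sigma\in\cS_B$ be accessible, with the rows of $Y$ in $H$, and let $M=\lceil(\log(1/\delta))^{s+1}\rceil$. For every compact $X\subset\R^n$ there is a $C$, depending on $\Sigma$, $\rho$, and $X$, such that for all small $\delta$,
\[
 \sup_X|\hat Y-Y|\le\delta^{1-C/\log\log(1/\delta)}.
\]
\end{corollary}
\begin{proof}
For a row $h$, let $\Psi_h=\sum_au_ah_a(x)$, and let $\|\cdot\|_\infty$ be the supremum norm on $[0,T]$. Propositions~\ref{prop:sep} and~\ref{prop:holder} give
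\begin{equation}\label{eq:rich}
 \sup_{\D_1}|h|\le C\|\Psi_h\|_\infty^\alpha\quad\text{if all }h_a\in\cO_4.
\end{equation}
A polynomial row of degree at most $k$ satisfies $\sup_{\D_R}|h|\le R^k\sup_{\D_1}|h|$ for $R\ge1$. Normalizing it on $\D_4$ and using \eqref{eq:rich} gives $\sup_X|h|\le C^k\|\Psi_h\|_\infty$.

A row with $\|h\|_H\le1$ is entire, with $|h(z)|\le\exp(C|z|^2)$. Cauchy's estimate at radius $\sqrt k$ bounds its Taylor remainder of order $k$ by $C^kk^{-k/2}$ on any fixed polydisc. Therefore, for large $k$,
\begin{equation}\label{eq:fock}
 \sup_X|h|\le C^k\left(\|\Psi_h\|_\infty+k^{-k/2}\|h\|_H\right).
\end{equation}

Row $j$ of $\hat Y$ minimizes $\sum_i(\langle h,\beta_i\rangle_H-D_{ji})^2+M\delta^2\|h\|_H^2$. At row $j$ of $Y$, this functional is at most $CM\delta^2$. The difference $h$ of the two rows thus satisfies $\|h\|_H\le C$ and $|\int_{\mathcal{I}_i}\Psi_h|\le C\sqrt M\delta$ for all $i$.

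On any block of $k\le M$ consecutive intervals, let $P$ be the polynomial of degree at most $k$ that interpolates, at the $k+1$ endpoints, the primitive of $\Psi_h$ that vanishes at the first endpoint. The Lebesgue constant of these nodes is at most $2^k$, so Markov's polynomial inequality gives $|\dot P|\le C^kM^{3/2}\delta$ on the block. By Rolle's theorem, $\Psi_h-\dot P$ has $k$ zeros there. Together with \eqref{eq:Psigevrey}, this yields
\[
 \|\Psi_h\|_\infty\le C^k\left(M^{3/2}\delta+(k^s/M)^k\right).
\]
Take $k=\lceil3\log(1/\delta)/\log\log(1/\delta)\rceil$. For small $\delta$, both $(k^s/M)^k$ and $k^{-k/2}$ are at most $\delta$, and $M\le2^k$. Thus \eqref{eq:fock} gives $\sup_X|h|\le C^k\delta$.
\end{proof}

\begin{remark}
With exact data, \eqref{eq:rich} shows that no nonzero $h\in H$ is orthogonal to the kernels of all dyadic subintervals of $[0,T]$. For an accessible system, one trajectory under a separating input therefore supplies the density of control occupation kernels that is assumed in \cite{ARK}.
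\end{remark}

\section{Example}
The Duffing oscillator used in \cite{ARK} is
\[
 \dot x_1=x_2,\qquad\dot x_2=x_1-x_1^3+(2+\sin x_1)u.
\]
Suppose that it starts at the origin and that only $y=x_1$ is recorded. Here $f_1(0)=(0,2)^\top$, $[f_0,f_1](0)=(-2,0)^\top$, and $(c,L_0c)=(x_1,x_2)$. The system is thus minimal, and it belongs to $\cS_B$ for all large $B$. The threshold is $s=2$.

For almost every input \eqref{eq:input} with amplitudes $\sigma\exp(-\ell^{1/3})$, Theorem~\ref{thm:main} shows that one short position record determines the drift, the control effectiveness, and the output map near the origin, up to coordinates, with H\"older stability among two-state models in $\cS_B$. By Theorem~\ref{thm:lower}, H\"older stability fails for amplitudes $\sigma\exp(-\ell^{2/3})$, and for one record under any admissible finite sum of sinusoids.

\section{Conclusion}
This paper shows that, for $s>n$, almost every random Fourier series \eqref{eq:input} identifies all minimal analytic control-affine systems with $n$ hidden states from one short record. The identification is local, holds up to coordinates, and is H\"older stable within a bounded class of models of the same dimension. For $1\le s<n$, no input of Gevrey order $s$ has this property.

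Several questions remain. The critical case $s=n$ is not decided here. For models with more states than a minimal realization, only the weaker bound of Theorem~\ref{thm:uniform} is proved, with $n$ equal to the larger dimension. The exponent $\alpha$ depends on the realization of the input and may be small. Finally, Theorem~\ref{thm:main} certifies any model that fits the record, but an efficient method for finding such a model when the state is hidden is not provided.

\end{document}
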